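\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{sch}[theorem]{Scheme}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}

\begin{document}

\title{A Short Proof of First-Order Convergence of the Discrete Recursive Method for Smooth Stochastic Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper concerns the discrete recursive method of Hu and Jiang for stochastic optimal control problems (SOCPs). Their main theorem states that the cost of the computed control converges at first order, provided that the data and the optimal feedback are smooth, the discrete feedback laws are smooth uniformly in the time step, and the control gradient of the Hamiltonian satisfies a monotonicity condition. We give a short proof of this theorem. Optimality makes the cost error quadratic, so the controls need only be estimated to order one half. One expansion of the cost then yields the discrete stochastic maximum principle (SMP) and both parts of the error bound. The smoothness assumption on the numerical adjoint is not needed.

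\medskip
\textbf{Keywords}. stochastic optimal control, feedback control, maximum principle, error estimate

\section{Introduction}

Let $W$ be a real-valued Brownian motion on a complete filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},\mathbb P)$, and let $U\subset\R^m$ be convex. We write $\mathcal U[0,T]$ for the adapted, square-integrable, $U$-valued processes. A control $u\in\mathcal U[0,T]$ steers a state $X=X^u$ in $\R^n$ through
\begin{equation}\label{state}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x_0,
\end{equation}
and incurs the cost
\begin{equation}
J(u)=\E\Big[\int_0^Tf(t,X_t,u_t)\,dt+h(X_T)\Big].
\end{equation}
The stochastic optimal control problem (SOCP) asks for a minimizer $u^*$ of $J$ on $\mathcal U[0,T]$. As in \cite{HJ}, we suppose that there is one of feedback form, $u^*_t=\phi^*(t,X^*_t)$.

Numerical methods for SOCPs usually hold the control fixed over time steps of length $\dt$. By dynamic programming, Krylov \cite{K99} bounded the resulting loss by $C\dt^{1/6}$. Jakobsen et al.\ \cite{JPR} raised the order to $1/4$, and to $1$ when the data and the discrete value function are smooth. First-order weak errors for smooth policies sampled on a grid are obtained in \cite{JOZ}. Among the methods built on the stochastic maximum principle (SMP), gradient projection was studied by Du et al.\ \cite{DSL}, and Gong et al.\ \cite{GLTZZ} proved a first-order rate for deterministic controls. Fu et al.\ \cite{FZZ} designed schemes for feedback controls. Hu and Jiang \cite{HJ} derived such a scheme, the discrete recursive method, from a discrete SMP. Under smoothness and monotonicity assumptions, their Theorem 4.4 states that its output $u^N$ satisfies $|J(u^*)-J(u^N)|\le C\dt$.

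The only proof of this theorem that we know is the original one, which estimates the controls and both adjoint components to first order. It uses variational equations and value functions for the discrete SMP, and a Feynman--Kac argument for the loss from piecewise constant controls. It also needs a stability estimate between two adjoint equations, a quoted error bound for the backward Euler scheme, and a projection argument that couples the last two.

We prove the theorem under slightly weaker assumptions (Theorem \ref{main}) from one inequality,
\[
\Big|J(v)-J(u)-\E\int_0^T\langle G^u_t,v_t-u_t\rangle\,dt\Big|\le C\|v-u\|^2,
\]
where $G^u$ is the control gradient of the Hamiltonian along $u$. Each time we use it, an optimality condition controls the linear term, even when the constraint $U$ is active. Control errors of order $\sqrt{\dt}$ therefore give cost errors of order $\dt$. The discrete SMP and the loss from piecewise constant controls take a few lines each. The stability estimate between adjoint equations and the projection argument disappear. The remaining bound for the backward Euler scheme is weaker than the one quoted in \cite{HJ}, and we prove it here.

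The ingredients have well-known origins. The splitting of the error and the comparison control in Section \ref{sec:disc} come from \cite{HJ}. The expansion above is the computation behind the sufficiency of the SMP \cite[Chapter 3]{YZ}, and related bounds drive the analysis of successive approximations in \cite{KSS,JX}. Lemma \ref{envelope} is a quantitative form of the envelope argument in \cite[Section 3.1]{HJ}. Adding two variational inequalities is classical \cite{KS}. So is the passage from local to global weak errors; see \cite{TT} and, for backward equations, \cite{ZZJ,GLTZZ}.

Section 2 collects notation and standard facts. Section 3 proves the discrete SMP and recalls the scheme. Section 4 contains the convergence theorem and its proof.

\section{Preliminaries}

The following notation is used throughout.

$C_b^k$: functions on $\R^n$ with bounded continuous derivatives of orders $1,\dots,k$. The function itself may grow linearly.

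$C_b^{l,k}$, $C_b^{l,k,k}$: functions of $(t,x)$, respectively $(t,x,u)$, with bounded continuous derivatives of orders $1,\dots,l$ in $t$ and of orders $1,\dots,k$ in the other variables.

$\|u\|=(\E\int_0^T|u_t|^4dt)^{1/4}$ and $\|X\|_*=(\E\sup_{t\le T}|X_t|^4)^{1/4}$.

$\mathcal U_4$: the controls with $\|u\|<\infty$ that are progressively measurable for the augmented filtration of $W$. All controls used below belong to $\mathcal U_4$.

Unless stated otherwise, constants $C$ do not depend on the time step. Derivatives in $u$ only ever act on directions parallel to the affine hull of $U$. We may therefore suppose that $U$ has nonempty interior. Our standing assumption is:

\begin{description}
\item[(A1)] $b,\sigma,f\in C_b^{2,5,5}$, $h\in C_b^5$, and $\phi^*\in C_b^{1,2}$ takes values in $U$.
\end{description}

The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give, for $u,v\in\mathcal U_4$,
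\begin{equation}\label{lip}
\E\sup_{s\le t}|X^v_s-X^u_s|^4\le C\,\E\int_0^t|v_s-u_s|^4ds.
\end{equation}
Let $H(t,x,p,q,u)=\langle p,b(t,x,u)\rangle+\langle q,\sigma(t,x,u)\rangle+f(t,x,u)$. The adjoint equation of $u\in\mathcal U_4$ is
\begin{equation}\label{adjoint}
-dP_t=H_x(t,X^u_t,P_t,Q_t,u_t)\,dt-Q_t\,dW_t,\qquad P_T=h_x(X^u_T).
\end{equation}
It is linear with bounded coefficients and data. By \cite{PP} it has a unique square-integrable solution, and $\E[\sup_t|P_t|^2+\int_0^T|Q_t|^2dt]\le C$ uniformly in $u$. Hence
\[
G^u_t:=H_u(t,X^u_t,P_t,Q_t,u_t)\qquad\text{satisfies}\qquad \E\int_0^T|G^u_t|^2dt\le C.
\]

We also use the classical theorem on dependence on parameters; see \cite[Sections 2.7--2.8]{K80} and \cite[Section 4.6]{Ku}.

\begin{lemma}\label{flow}
Assume (A1). Let $Y$ solve the state equation on $[t,T]$ with $Y_t=y$ and a constant control $a\in U$. Then $Y_s$ is five times differentiable in $(y,a)$ in every $L^r$, $r<\infty$, and the derivatives solve the formally differentiated equations. Both $Y_s$ and its derivatives are $L^r$-continuous in $(s,t,y,a)$. The chain rule holds when $(y,a)$ is $\mathcal F_t$-measurable and differentiable in a parameter in the same sense.
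\end{lemma}

The last lemma is immediate if $\varphi_{tx}$ and $\varphi_{tu}$ are bounded. We include it because the definition of $C_b^{2,5,5}$ does not list these derivatives.

\begin{lemma}\label{time}
If $\varphi\in C_b^{2,5,5}$, then
\[
|\varphi_x(t,x,u)-\varphi_x(s,x,u)|\le C|t-s|,\qquad
|\varphi_u(t,x,u)-\varphi_u(s,x,u)|\le C(1+|u|^2)|t-s|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $D_k$ be the central difference quotient of $\varphi$ in $x_j$ with step $2^{-k}$, and put $d_k=D_{k+1}-D_k$. Then $|d_k|\le C4^{-k}$ and $|\partial_t^2d_k|\le C2^k$. Taylor's formula in $t$ with step $\frac T2\,2^{-3k/2}$ gives $|\partial_td_k|\le C2^{-k/2}$. So $\varphi_{x_j}=D_0+\sum_kd_k$ is Lipschitz in $t$.

Next put $D=\varphi(t,x,\cdot)-\varphi(s,x,\cdot)$ and $\lambda=(|t-s|/T)^{1/2}$, so that $|D|\le C\lambda^2$ and $|D_{uu}|\le C$. For $v\in U$, expanding $D(u+\lambda(v-u))$ gives $|D_u(u)(v-u)|\le C\lambda(1+|v-u|^2)$. Apply this to $m+1$ fixed affinely independent points $v$ and subtract.
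\end{proof}

\section{The discrete recursive method}

Let $\dt=T/N$ and $t_i=i\dt$. A \emph{policy} is a sequence $\phi=(\phi_i)_{i=0}^{N-1}$ of maps $\R^n\to U$. For a process $X$, put
\[
\phi[X]_t=\phi_i(X_{t_i}),\qquad t_i\le t<t_{i+1}.
\]
A policy generates, step by step, a control $u^\phi$ and a state $X^\phi$ with $u^\phi=\phi[X^\phi]$. Let $\mathcal U^N[0,T]$ consist of the controls generated by policies with all $\phi_i\in C_b^1$. As in \cite{HJ}, $\bar u$ denotes a minimizer of $J$ on $\mathcal U^N[0,T]$, with policy $\bar\phi$ and state $\bar X$.

Fix a constant $L$ independent of $N$. We call a policy \emph{regular} if $|\phi_i(x)|\le L(1+|x|)$ for all $i$, and $\phi_1,\dots,\phi_{N-1}\in C_b^4$ with derivatives bounded by $L$.

Given a regular policy, start the state at $X_{t_i}=x$, follow the policy on $[t_i,T]$, and let $(P,Q)$ solve (\ref{adjoint}) there. By BDG and Gronwall, $\E\sup_t|X_t|^r\le C_r(1+|x|)^r$ for all $r\ge2$. Define
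\begin{equation}\label{defs}
\begin{aligned}
&p_i(x)=P_{t_i},\qquad q_i(x)=Q_{t_i},\qquad \gamma_i(x)=H_u\big(t_i,x,p_i(x),q_i(x),\phi_i(x)\big),\\
&g_i(x)=\frac1{\dt}\,\E\int_{t_i}^{t_{i+1}}H_u\big(t,X_t,P_t,Q_t,\phi_i(x)\big)\,dt,
\end{aligned}
\end{equation}
and $p_N=h_x$. The value $Q_{t_i}$ refers to the version of $Q$ that is continuous on $[t_i,t_{i+1})$, which Lemma \ref{onestep} provides. A bar or a superscript $N$ on $p,q,\gamma,g$ indicates the policy $\bar\phi$ or the policy $\phi^N$ defined below. If $v\in\mathcal U_4$ is constant on each $[t_i,t_{i+1})$, the Markov property gives
\begin{equation}\label{markov}
\E\int_0^T\langle G^{u^\phi}_t,v_t-u^\phi_t\rangle\,dt=\dt\sum_{i=0}^{N-1}\E\big\langle g_i(X^\phi_{t_i}),v_{t_i}-u^\phi_{t_i}\big\rangle .
\end{equation}

Finally, suppose that $\phi_1,\dots,\phi_{N-1}$ are $K$-Lipschitz. For any $u\in\mathcal U_4$ we have $|u^\phi_t-u_t|\le K\sup_{s\le t}|X^\phi_s-X^u_s|+|\phi[X^u]_t-u_t|$. By (\ref{lip}) and Gronwall's inequality,
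\begin{equation}\label{stab}
\|u^\phi-u\|+\|X^\phi-X^u\|_*\le C_K\,\|\phi[X^u]-u\|.
\end{equation}

\subsection{Discrete stochastic maximum principle}

Part (i) of the next theorem is the classical SMP for a convex control domain \cite{B}. Part (ii) is the discrete SMP of \cite{HJ}, in the form needed here.

\begin{theorem}\label{smp}
Assume (A1).

\emph{(i)} For almost every $(t,\omega)$, we have $\langle G^{u^*}_t,v-u^*_t\rangle\ge0$ for all $v\in U$.

\emph{(ii)} If $\bar\phi$ is regular, then for each $i$, almost surely,
\begin{equation}\label{dsmp}
\big\langle\bar g_i(\bar X_{t_i}),v-\bar\phi_i(\bar X_{t_i})\big\rangle\ge0\quad\text{for all }v\in U.
\end{equation}
\end{theorem}

The proof rests on two lemmas, which also give the cost estimates of Section 4.

\begin{lemma}\label{expansion}
Assume (A1). For all $u,v\in\mathcal U_4$,
\[
\Big|J(v)-J(u)-\E\int_0^T\langle G^u_t,v_t-u_t\rangle\,dt\Big|\le C\|v-u\|^2 .
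\]
\end{lemma}

\begin{proof}
Let $(P,Q)$ be the adjoint pair of $u$, and put $Z=X^v-X^u$ and $H^t(x,a)=H(t,x,P_t,Q_t,a)$. It\^o's formula for $\langle P_t,Z_t\rangle$ gives
\begin{align*}
J(v)-J(u)={}&\E\int_0^T\big[H^t(X^v_t,v_t)-H^t(X^u_t,u_t)-\langle H^t_x(X^u_t,u_t),Z_t\rangle\big]dt\\
&+\E\big[h(X^v_T)-h(X^u_T)-\langle h_x(X^u_T),Z_T\rangle\big].
\end{align*}
By Taylor's formula, the first bracket differs from $\langle G^u_t,v_t-u_t\rangle$ by at most
\[
C(1+|P_t|+|Q_t|)(|Z_t|^2+|v_t-u_t|^2).
\]
The second bracket is at most $C|Z_T|^2$ in absolute value. Now use the Cauchy--Schwarz inequality and (\ref{lip}).
\end{proof}

\begin{lemma}\label{envelope}
Let $\varphi\in C_b^2$ take values in $U$, and suppose that $\langle g,v-\varphi(x)\rangle\ge0$ for all $v\in U$. Then
\[
0\le\langle g,\varphi(y)-\varphi(x)\rangle\le\tfrac12\sup|\varphi_{xx}|\,|g|\,|y-x|^2,\qquad y\in\R^n.
\]
\end{lemma}

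\begin{proof}
The function $y\mapsto\langle g,\varphi(y)\rangle$ has a minimum at $x$, so its gradient vanishes there. Apply Taylor's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}]
Since $U$ is separable, it suffices to treat one $v\in U$.

(i) Let $A=\{(t,\omega):\langle G^{u^*}_t,v-u^*_t\rangle<0\}$. Compare $u^*$ with $u^*+\varepsilon I_A(v-u^*)$ by Lemma \ref{expansion}, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\E\int_0^TI_A\langle G^{u^*}_t,v-u^*_t\rangle dt\ge0$, so $A$ is null.

(ii) We argue by backward induction and suppose that (\ref{dsmp}) holds for all indices $j>i$. Let $\chi:\R^n\to[0,1]$ be smooth with compact support. Replace $\bar\phi_i$ by $\bar\phi_i+\varepsilon\chi\,(v-\bar\phi_i)$, $0<\varepsilon\le1$, and keep the other $\bar\phi_j$. Call the resulting control and state $u^\varepsilon\in\mathcal U^N[0,T]$ and $X^\varepsilon$. In this proof, constants need only be independent of $\varepsilon$. By (\ref{stab}), $\|u^\varepsilon-\bar u\|+\|X^\varepsilon-\bar X\|_*\le C\varepsilon$. Lemma \ref{expansion} and (\ref{markov}) give
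\[
0\le J(u^\varepsilon)-J(\bar u)\le\dt\sum_j\E\big\langle\bar g_j(\bar X_{t_j}),u^\varepsilon_{t_j}-\bar u_{t_j}\big\rangle+C\varepsilon^2 .
\]
The terms with $j<i$ vanish. For $j>i$ we have $u^\varepsilon_{t_j}-\bar u_{t_j}=\bar\phi_j(X^\varepsilon_{t_j})-\bar\phi_j(\bar X_{t_j})$, so these terms are at most $C\varepsilon^2$ by Lemma \ref{envelope}. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ leaves
\[
\E\big[\chi(\bar X_{t_i})\langle\bar g_i(\bar X_{t_i}),v-\bar\phi_i(\bar X_{t_i})\rangle\big]\ge0 .
\]
As $\chi$ is arbitrary, (\ref{dsmp}) follows.
\end{proof}

\subsection{Numerical approach for SOCPs}

The method imposes the analogue of (\ref{dsmp}) on an Euler approximation of the adjoint equation. The following is \cite[Scheme 3.4]{HJ}.

\begin{sch}\label{scheme}
Set $P^N_N=h_x$. For $i=N-1,\dots,0$ and $x\in\R^n$, find $P^N_i(x)$, $Q^N_i(x)$ and $a=\phi^N_i(x)\in U$ such that, with $\Delta W=W_{t_{i+1}}-W_{t_i}$,
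\begin{align}
&\hat X=x+b(t_i,x,a)\dt+\sigma(t_i,x,a)\Delta W,\label{sX}\\
&Q^N_i(x)=\E[P^N_{i+1}(\hat X)\Delta W]/\dt,\label{sQ}\\
&P^N_i(x)=\E[P^N_{i+1}(\hat X)]+H_x\big(t_i,x,P^N_i(x),Q^N_i(x),a\big)\dt,\label{sP}\\
&\langle\kappa_i(x),v-a\rangle\ge0\ \text{ for all }v\in U,\quad\text{where }\kappa_i(x):=H_u\big(t_i,x,P^N_i(x),Q^N_i(x),a\big).\label{sVI}
\end{align}
\end{sch}

We write $u^N$ and $X^N$ for the control and the state that the policy $\phi^N$ generates in (\ref{state}).

\section{Convergence analysis}

In the notation (\ref{defs}), the monotonicity assumption of \cite{HJ} reads as follows.

\begin{description}
\item[(A2)] There is $c_0>0$, independent of $N$, such that for all $i$ and $x$,
\[
\big\langle\gamma^N_i(x)-\bar\gamma_i(x),\phi^N_i(x)-\bar\phi_i(x)\big\rangle\ge c_0\,|\phi^N_i(x)-\bar\phi_i(x)|^2 .
\]
\end{description}

\begin{theorem}\label{main}
Assume (A1) and (A2), and let the policies $\bar\phi$ and $\phi^N$ be regular. Then, for all sufficiently small $\dt$,
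\[
0\le J(u^N)-J(u^*)\le C\dt .
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 4.4]{HJ}. Regularity is the hypothesis made there on $\bar\phi_i$ and $\phi^N_i$. We have written out the uniformity in $i$ and $N$ with which it is used there, for example in the proof of \cite[Lemma 4.1]{HJ}. That theorem also assumes $P^N_i\in C_b^4$, $\phi^*\in C_b^{2,4+\alpha}$ and $h\in C_b^{5+\alpha}$, which we do not need. If the classes $C_b$ are taken to consist of bounded functions, our comparison policies are bounded too, and the proof is unchanged.
\end{remark}

We bound $J(\bar u)-J(u^*)$ and $J(u^N)-J(\bar u)$ in turn.

\subsection{Discrete approximation}\label{sec:disc}

\begin{theorem}\label{disc}
Under (A1), $J(\bar u)-J(u^*)\le C\dt$.
\end{theorem}

\begin{proof}
Let $\tilde u\in\mathcal U^N[0,T]$ and $\tilde X$ be generated by the policy $\tilde\phi_i=\phi^*(t_i,\cdot)$. For $t\in[t_i,t_{i+1})$ we have $\E|X^*_t-X^*_{t_i}|^4\le C\dt^2$. Since $\phi^*$ is Lipschitz, $\|\tilde\phi[X^*]-u^*\|\le C\sqrt{\dt}$. Hence, by (\ref{stab}),
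\[
\|\tilde u-u^*\|\le C\sqrt{\dt},\qquad \E|\tilde X_{t_i}-X^*_t|^4\le C\dt^2 .
\]
Moreover $|\tilde u_t-\phi^*(t,\tilde X_{t_i})|\le C\dt$. Theorem \ref{smp}(i) and Lemma \ref{envelope} with $\varphi=\phi^*(t,\cdot)$ therefore give
\[
\langle G^{u^*}_t,\tilde u_t-u^*_t\rangle\le C|G^{u^*}_t|\big(\dt+|\tilde X_{t_i}-X^*_t|^2\big).
\]
By Lemma \ref{expansion} and the Cauchy--Schwarz inequality, $J(\bar u)\le J(\tilde u)\le J(u^*)+C\dt$.
\end{proof}

\subsection{Recursive approximation}

The discrete SMP, assumption (A2) and the scheme involve three versions of the gradient, namely $g_i$, $\gamma_i$ and $\kappa_i$. We first check that they agree to order one half. This check does not use optimality.

We write $O(\rho)$ for a quantity bounded by $C\rho(1+|x|)^k$, with $C$ and $k$ independent of $i$, $x$ and $N$. For a random quantity the bound is meant in every $L^r$. For a function of a further point $y$, we replace $|x|$ by $|x|+|y|$.

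\begin{lemma}\label{smooth}
Assume (A1) and let $\phi$ be regular. For $1\le i\le N$, the function $p_i$ is of class $C^4$, and $p_i$ and its derivatives up to order four are bounded by $C$.
\end{lemma}

\begin{proof}
Let $(X,u)$ follow the policy from $X_{t_i}=x$, and let the matrix process $\Gamma$ solve
\begin{equation}\label{Gamma}
d\Gamma_t=b_x\Gamma_t\,dt+\sigma_x\Gamma_t\,dW_t,\qquad\Gamma_{t_i}=I,
\end{equation}
with coefficients evaluated at $(t,X_t,u_t)$. It\^o's formula for $\Gamma_t^\top P_t$ gives
\begin{equation}\label{rep}
p_i(x)=\E\Big[\Gamma_T^\top h_x(X_T)+\int_{t_i}^T\Gamma_t^\top f_x(t,X_t,u_t)\,dt\Big].
\end{equation}
The process $X$ is a finite composition of the flows in Lemma \ref{flow}, and $\Gamma$ is a product of their Jacobians in $y$. So both are four times differentiable in $x$. On $[t_j,t_{j+1}]$, a derivative $Z$ of $X$ of order $1\le l\le4$ satisfies
\[
dZ_t=\big(b_xZ_t+b_u\phi_{j,x}(X_{t_j})Z_{t_j}+R_t\big)dt+\big(\sigma_xZ_t+\sigma_u\phi_{j,x}(X_{t_j})Z_{t_j}+R'_t\big)dW_t .
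\]
Here $R,R'$ are polynomials, with uniformly bounded coefficients, in the derivatives of $X_t$ and $X_{t_j}$ of orders $1,\dots,l-1$. A derivative of $\Gamma$ of order $0\le l\le4$ satisfies (\ref{Gamma}) with forcing terms of the same kind, built from derivatives of $X$ and lower derivatives of $\Gamma$. Apply BDG and Gronwall on the whole of $[t_i,T]$ and use induction on $l$. All these processes then have moments $\E\sup_t|\cdot|^r$ bounded independently of $i$, $x$ and $N$. The claim follows by differentiating (\ref{rep}).
\end{proof}

For the next two lemmas, fix $i$ and $x$, and put $a=\phi_i(x)$ and $\psi=p_{i+1}$. For $\zeta:\R^n\to\R^n$ define
\[
\mathcal L_t\zeta(y)=\zeta_y\,b+\tfrac12\zeta_{yy}[\sigma,\sigma],\qquad
\mathcal A_t\zeta(y)=\mathcal L_t\zeta(y)+H_x\big(t,y,\zeta(y),\zeta_y(y)\sigma,a\big),
\]
where $b$ and $\sigma$ are evaluated at $(t,y,a)$.

\begin{lemma}\label{onestep}
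Assume (A1) and let $\phi$ be regular. The process $Q$ in (\ref{defs}) has a version continuous on $[t_i,t_{i+1})$, and
\begin{align}
p_i(x)&=\psi(x)+\dt\,\mathcal A_{t_i}\psi(x)+O(\dt^2),\label{pexp}\\
q_i(x)&=\psi_y(x)\sigma(t_i,x,a)+O(\dt),\label{qexp}\\
g_i(x)&=\gamma_i(x)+O(\sqrt{\dt}).\label{gexp}
\end{align}
\end{lemma}

\begin{proof}
For $t_i\le t\le r\le t_{i+1}$, let $(Y,\Gamma)$ solve the state equation and (\ref{Gamma}) with the constant control $a$, starting from $(y,I)$ at time $t$. If $\zeta$ is $C^2$ with derivatives of polynomial growth, It\^o's formula gives
\begin{equation}\label{dynkin}
\E\Big[\Gamma_r^\top\zeta(Y_r)+\int_t^r\Gamma_s^\top f_x(s,Y_s,a)\,ds\Big]=\zeta(y)+\E\int_t^r\Gamma_s^\top\mathcal A_s\zeta(Y_s)\,ds .
\end{equation}
Let $\pi(t,y)$ be the common value for $r=t_{i+1}$ and $\zeta=\psi$. By Lemma \ref{smooth}, $\mathcal A_s\psi$ and its first two derivatives in $y$ are continuous and $O(1)$. We differentiate the right side of (\ref{dynkin}), using Lemma \ref{flow} and moment bounds as in the last proof. This shows that $\pi,\pi_y,\pi_{yy}$ are continuous with polynomial growth, and that
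\begin{equation}\label{pi}
\pi=\psi+O(\dt),\qquad\pi_y=\psi_y+O(\dt).
\end{equation}
For $\zeta=\pi(r,\cdot)$, the left side of (\ref{dynkin}) equals $\pi(t,y)$ by the Markov property. Subtracting $\pi(r,y)$, dividing by $r-t$ and letting $r-t\to0$, we get $\partial_t\pi+\mathcal A_t\pi=0$. Also $P_{t_{i+1}}=\psi(X_{t_{i+1}})$. It\^o's formula and uniqueness for (\ref{adjoint}) now give
\[
P_t=\pi(t,X_t),\qquad Q_t=\pi_y(t,X_t)\,\sigma(t,X_t,a),\qquad t_i\le t<t_{i+1}.
\]
This is the continuous version, and (\ref{qexp}) follows from (\ref{pi}). Since $X_t=x+O(\sqrt{\dt})$, we also get $P_t=p_i(x)+O(\sqrt{\dt})$ and $Q_t=q_i(x)+O(\sqrt{\dt})$. Together with Lemma \ref{time}, this proves (\ref{gexp}).

Finally, $\mathcal A_s\psi=\mathcal A_{t_i}\psi+O(\dt)$ by Lemma \ref{time}. Using (\ref{dynkin}) with $(t,y)=(t_i,x)$ and $\zeta=\mathcal A_{t_i}\psi$, we find $\E[\Gamma_s^\top\mathcal A_s\psi(Y_s)]=\mathcal A_{t_i}\psi(x)+O(\dt)$. Integration in $s$ gives (\ref{pexp}), because $p_i(x)=\pi(t_i,x)$.
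\end{proof}

\begin{lemma}\label{euler}
Assume (A1) and let $\phi^N$ be regular. For sufficiently small $\dt$,
\[
\gamma^N_i(x)=\kappa_i(x)+O(\sqrt{\dt}).
\]
\end{lemma}

\begin{proof}
Take $\phi=\phi^N$, put $e_i=p_i-P^N_i$, and evaluate all coefficients at $(t_i,x,a)$. The odd moments of $\Delta W$ vanish, so Taylor's formula and Lemma \ref{smooth} give
\begin{equation}\label{taylor}
\E\psi(\hat X)=\psi(x)+\dt\,\mathcal L_{t_i}\psi(x)+O(\dt^2),\qquad
\hat q:=\frac{\E[\psi(\hat X)\Delta W]}{\dt}=\psi_y(x)\sigma+O(\dt).
\end{equation}
By (\ref{pexp}), which also gives $p_i(x)=\psi(x)+O(\dt)$, it follows that
\[
p_i(x)=\E\psi(\hat X)+H_x(t_i,x,p_i(x),\hat q,a)\dt+O(\dt^2).
\]
Subtracting (\ref{sP}) and using (\ref{sQ}), we obtain
\[
(I-\dt\,b_x^\top)\,e_i(x)=\E\big[(I+\sigma_x\Delta W)^\top e_{i+1}(\hat X)\big]+O(\dt^2).
\]
For a unit vector $z$ we have $\E|(I+\sigma_x\Delta W)z|^2\le1+C\dt$. So, if $\dt\sup|b_x|\le\frac12$,
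\[
|e_i(x)|\le(1+C\dt)\big(\E|e_{i+1}(\hat X)|^2\big)^{1/2}+C\dt^2w(x),
\]
where $w(x)=(1+|x|^2)^k$ for a fixed integer $k$. Since $|b|+|\sigma|\le C(1+|x|)$, expanding the polynomial $w^2$ around $x$ gives $\E w(\hat X)^2\le(1+C\dt)w(x)^2$. Thus $\epsilon_i=\sup|e_i|/w$ satisfies
\[
\epsilon_i\le(1+C\dt)\epsilon_{i+1}+C\dt^2,\qquad\epsilon_N=0 .
\]
Hence $e_i=O(\dt)$. By (\ref{qexp}), (\ref{taylor}) and the Cauchy--Schwarz inequality,
\[
q_i(x)-Q^N_i(x)=\E[e_{i+1}(\hat X)\Delta W]/\dt+O(\dt)=O(\sqrt{\dt}).
\]
The lemma follows because $H_u$ is Lipschitz in $(p,q)$.
\end{proof}

\begin{theorem}\label{rec}
Under the assumptions of Theorem \ref{main}, $J(u^N)-J(\bar u)\le C\dt$ for sufficiently small $\dt$.
\end{theorem}

\begin{proof}
Take $x=\bar X_{t_i}$ and $\delta=\phi^N_i(x)-\bar\phi_i(x)$. The inequalities (\ref{sVI}) and (\ref{dsmp}) give $\langle\kappa_i(x),\delta\rangle\le0\le\langle\bar g_i(x),\delta\rangle$ almost surely. By (A2), (\ref{gexp}) and Lemma \ref{euler},
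\[
c_0|\delta|^2\le\langle\gamma^N_i(x)-\kappa_i(x),\delta\rangle+\langle\bar g_i(x)-\bar\gamma_i(x),\delta\rangle\le C\sqrt{\dt}\,(1+|x|)^k|\delta| .
\]
Hence $\|\phi^N[\bar X]-\bar u\|\le C\sqrt{\dt}$, and (\ref{stab}) yields $\|u^N-\bar u\|\le C\sqrt{\dt}$.

Now expand the cost around $u^N$. By Lemma \ref{expansion} and (\ref{markov}),
\[
J(u^N)-J(\bar u)\le\dt\sum_i\E\big\langle g^N_i(X^N_{t_i}),u^N_{t_i}-\bar u_{t_i}\big\rangle+C\dt .
\]
Here $g^N_i=\kappa_i+O(\sqrt{\dt})$ by (\ref{gexp}) and Lemma \ref{euler}, while $\langle\kappa_i(X^N_{t_i}),u^N_{t_i}-\bar u_{t_i}\rangle\le0$ by (\ref{sVI}). The right side is therefore at most $C\sqrt{\dt}\,\|u^N-\bar u\|+C\dt\le C\dt$.
\end{proof}

\begin{remark}
The discrete SMP holds only almost everywhere for the law of $\bar X_{t_i}$. This is why we compare the two policies along $\bar X$, whereas \cite[Lemma 4.8]{HJ} compares them along $X^N$. No relation between the laws of the two states is needed, and $\sigma$ may be degenerate.
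\end{remark}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
The control $u^N$ is admissible, so $J(u^N)\ge J(u^*)$. The upper bound is the sum of the bounds in Theorems \ref{disc} and \ref{rec}.
\end{proof}

\section{Conclusion}

We have reproved the first-order convergence of the cost in the discrete recursive method, under the smoothness and monotonicity assumptions of Theorem \ref{main}. The discrete SMP and both cost estimates come from Lemmas \ref{expansion} and \ref{envelope}, and the gradient of the Hamiltonian is needed only to order one half. The scheme itself is unchanged, and numerical experiments for it can be found in \cite[Section 5]{HJ}.

\begin{thebibliography}{99}

\bibitem{B} A. Bensoussan, Lectures on stochastic control, in \emph{Nonlinear Filtering and Stochastic Control}, Lecture Notes in Math. 972, Springer, 1982, 1--62.

\bibitem{DSL} N. Du, J. Shi and W. Liu, An effective gradient projection method for stochastic optimal control, \emph{Int. J. Numer. Anal. Model.} 10 (2013), 757--774.

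\bibitem{FZZ} Y. Fu, W. Zhao and T. Zhou, Highly accurate numerical schemes for stochastic optimal control via FBSDEs, \emph{Numer. Math. Theory Methods Appl.} 13 (2020), 296--319.

\bibitem{GLTZZ} B. Gong, W. Liu, T. Tang, W. Zhao and T. Zhou, An efficient gradient projection method for stochastic optimal control problems, \emph{SIAM J. Numer. Anal.} 55 (2017), 2982--3005.

\bibitem{HJ} M. Hu and L. Jiang, An effective discrete recursive method for stochastic optimal control problems, arXiv:2007.06266, 2020.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, arXiv:1901.01193, 2019.

\bibitem{JX} S. Ji and R. Xu, A modified method of successive approximations for stochastic recursive optimal control problems, arXiv:2102.01484, 2021.

\bibitem{JOZ} Y. Jia, D. Ouyang and Y. Zhang, Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning, arXiv:2503.09981, 2025.

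\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka and {\L}. Szpruch, A modified MSA for stochastic control problems, arXiv:2007.05209, 2020.

\bibitem{KS} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.

\bibitem{K80} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{K99} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, \emph{Electron. J. Probab.} 4 (1999), no.~2, 1--19.

\bibitem{Ku} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{TT} D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, \emph{Stochastic Anal. Appl.} 8 (1990), 483--509.

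\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\bibitem{ZZJ} W. Zhao, W. Zhang and L. Ju, A numerical method and its error estimates for the decoupled forward-backward stochastic differential equations, \emph{Commun. Comput. Phys.} 15 (2014), 618--646.

\end{thebibliography}

\end{document}
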